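# Critical Temperatures for Directional Hitting-Time Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Isomorphic Embedding Learning (IEL) estimates hitting times by a Euclidean distance multiplied by an angular penalty of temperature $\beta$. We determine how large $\beta$ must be. Consider $n$ states and a discount horizon $T\ge n^{\Omega(1)}$. For a fixed policy, the critical temperature is $\Theta(\log n\log T)$. Above it, IEL's score represents the hitting times of every Markov chain exactly. Below it, an explicit chain forces distortion $T^{1/2-\epsilon}$, and the exponent $1/2$ is optimal. For optimal goal-dependent policies, the critical temperature rises to $\Theta(\sqrt n\log T)$. When every move can be undone, the worst-case distortion is still $\Omega(\log n/\log(2+\beta))$, which is tight above polylogarithmic temperatures. Our lower bounds hold in every latent dimension and for every monotone angular penalty of the same steepness. IEL's own formula attains the upper bounds.

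## 1 Introduction

Goal-reaching agents need representations that express the direction of time. Boock et al. [1] prove that, under latent linear closure and a range condition, hitting times are linear functionals of latent displacements. For numerical stability, their algorithm IEL performs its Bellman backups with a different quantity:
$$
d(x,g)=\|\phi(g)-\phi(x)\|\exp\bigl(\beta(1-\chi(x,g))\bigr).\tag{1}
$$
Here $\chi(x,g)$ is the cosine of the angle between the displacement and a task identifier $\omega_g$. At $\beta=0$ this is the symmetric score of HILP [2]. The guarantees in [1] do not cover (1), and strengthening its directionality is left open there. We ask at what temperature (1) can represent hitting times, and whether another angular penalty could do so sooner.

Earlier work falls into three groups. *Metric embedding theory* shows that the worst-case Euclidean distortion of an $n$-point metric is $\Theta(\log n)$ [3, 4], and trades distortion against dimension in normed spaces [5]. Euclidean lower bounds transfer to (1) only after losing a factor $e^{2\beta}$. *Quasimetric architectures* [6] achieve universal approximation with other readouts. *Markov chain embeddings* realize commute times as squared distances [7], compress reversible chains through selected states [8], or truncate a singular value expansion [9]. To our knowledge, none of these works quantifies the power of an angular penalty. Table 1 compares the inherited bounds with ours.

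**Table 1.** Worst-case distortion. The first two rows assume $T\ge n^\epsilon$, and the third assumes $T\ge\log n$.

| Target | Inherited lower bound | Our lower bound | Attained by (1) |
|---|---|---|---|
| Fixed policy | $e^{-2\beta}T$ | $T^{1/2-\epsilon}$ for $\beta\le c_\epsilon\log n\log T$ | $1$ for $\beta\ge C\log n\log T$ |
| Optimal policies | $e^{-2\beta}T$ | $T^{1-\epsilon}$ for $\beta\le c_\epsilon\sqrt n\log T$ | $1$ for $\beta\ge C\sqrt n\log T$ |
| Optimal policies, two-way moves | $ce^{-2\beta}\log n$ | $c\log n/\log(2+\beta)$ | $16\lceil\log n/\log\beta\rceil$ for $\beta\ge C\log^3n$ |

We connect temperature to the factorization norm of a matrix in both directions (Propositions 2.2 and 2.3), and bound this norm for logarithms of hitting times (Theorem 2.4). These tools give the two critical temperatures (Theorems 3.1 and 3.3) and the two-way tradeoff (Theorem 3.4).

Several ingredients are borrowed. Entrywise powers of hitting-probability matrices were studied in [10, 11]. Approximation through selected states is the Nyström idea used in [8]. Testing against Hilbert and Hadamard matrices is classical [12, 13], as is spreading points over a sphere by stereographic projection [14].

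## 2 Representing Hitting Times with Angular Penalties

### 2.1 Problem statement

Consider a controlled Markov process (CMP) with finitely many actions and a state space $\mathcal X$ of size $n\ge2$. Fix a discount $\gamma\in[1/2,1)$ and put $T=1/(1-\gamma)$. Let $\tau_g$ be the hitting time of $g$. For a stationary policy $\pi$, define
$$
V^\pi(x,g)=\mathbb E_x\sum_{0\le t<\tau_g}\gamma^t,\qquad V^*(x,g)=\min_\pi V^\pi(x,g).
$$
These solve the policy-evaluation and optimality versions of IEL's Bellman recursion. Both lie in $[1,T]$ when $x\neq g$. In $V^\pi$ one policy serves all goals, whereas in $V^*$ the policy may depend on the goal.

Let $\phi$ be an injective map from $\mathcal X$ into a Hilbert space, and let the $\omega_g$ be unit vectors. For $x\ne g$ write
$$
r(x,g)=\|\phi(g)-\phi(x)\|,\qquad \chi(x,g)=\frac{\langle\phi(g)-\phi(x),\omega_g\rangle}{r(x,g)}.
$$

**Definition 2.1 ($\beta$-score).** A *$\beta$-score* is a function $d(x,g)=\Phi(r(x,g),\chi(x,g))$, where $\Phi>0$ satisfies
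$$
\log\frac{\Phi(r',\chi')}{\Phi(r,\chi)}\le\Bigl(\log\frac{r'}r\Bigr)_++\beta(\chi-\chi')_+ .\tag{2}
$$
It has *distortion at most $K$* for $V$ if $V\le\lambda d\le KV$ on all pairs $x\ne g$, for some $\lambda>0$.

Condition (2) says that the score grows with distance and with misalignment, at bounded rates. The *IEL scores* (1) are one example. Both classes are closed under positive scaling, for (1) by rescaling $\phi$, so we may take $\lambda=1$. Throughout, $c$ and $C$ are positive absolute constants, and $\log$ is the natural logarithm.

### 2.2 The Methodology: Temperature as a Factorization Norm

The factorization norm of a matrix, usually denoted $\gamma_2$, is
$$
\Gamma(M)=\min\Bigl\{\max_x\|u_x\|\max_g\|v_g\|:\ M(x,g)=\langle u_x,v_g\rangle\Bigr\}.
$$
A factorization does not directly yield an IEL score, because features added to control the angle also change the distance. A fixed-point argument resolves this circularity.

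**Proposition 2.2 (Realization).** Let $A$ be a real $n\times n$ matrix and let $\beta\ge5(1+\Gamma(A))$. Then some IEL score of temperature $\beta$ equals $e^{A(x,g)}$ for all $x\ne g$.

The converse needs care. If the states lie on a line, the cosine matrix can be the triangular sign matrix, whose norm grows as $\log n$. We therefore weight pairs by an auxiliary metric that discounts small latent scales.

**Proposition 2.3 (Separation).** Let $d$ be a $\beta$-score and let $Z\subseteq\mathcal X$ have at least three elements. There is a metric $\varrho\le1$ on $\mathcal X$, with average at least $1/13$ over $Z\times Z$, that has the following property.

Let $\mathcal N,\mathcal F$ be nonempty sets of ordered pairs of distinct states with $\min_{\mathcal F}d\ge e^L\max_{\mathcal N}d$, where $L>0$. Let $\delta\in(0,1]$ and an integer $m\ge1$ satisfy
$$
2\beta\delta\le L,\qquad (4e^{-L/2})^m\le\delta/12.\tag{3}
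$$
Then there is a matrix $F$ with zero diagonal such that
$$
F\ge\varrho\ \text{ on }\mathcal F,\qquad F\le-\varrho\ \text{ on }\mathcal N,\qquad \Gamma(F)\le21\cdot9^m/\delta.
$$

A general matrix with entries in $[0,\log T]$ can have norm of order $\sqrt n\log T$. The Markov property makes logarithms of hitting times much simpler.

**Theorem 2.4 (Logarithmic hitting times).** For every CMP and stationary policy $\pi$, there is a matrix $A$ with $A(x,g)=\log(V^\pi(x,g)/T)$ for $x\neq g$ and
$$
\Gamma(A)\le\log_2(2n)\log(2T).
$$

No reversibility, mixing or latent closure assumption is needed.

### 2.3 The Example: Two Corridors

The *two-corridor chain* has $q^2$ start states $(a,b)\in\{1,\dots,q\}^2$ and a deterministic path
$$
u_1\to\dots\to u_q\to v_1\to\dots\to v_q.
$$
From $(a,b)$ it moves to $v_b$ with probability $T^{-1/2}$, and otherwise to $u_a$. The state $v_q$ and any remaining states are absorbing. If $q\le\sqrt T$, then for $x=(a,b)$,
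$$
V^\pi(x,u_i)\ \begin{cases}=T,&i<a,\\ \le2\sqrt T,&i\ge a,\end{cases}
\qquad
V^\pi(x,v_j)\ \begin{cases}\ge\sqrt T,&j<b,\\ \le2q,&j\ge b.\end{cases}\tag{4}
$$
At low temperature, the first corridor forces start states with equal $a$ to be close on average. The second does the same for start states with equal $b$. We will show that these two requirements are incompatible.

## 3 Theoretical Analysis

We first treat a fixed policy, the setting of the identifiability and finite-sample results in [1]. We then turn to optimal policies, which are the objective of that work. All proofs are in Appendix C.

### 3.1 Fixed-Policy Analysis

**Theorem 3.1 (Critical temperature for a fixed policy).**

(i) If $\beta\ge7\log_2(2n)\log(2T)$, then every $V^\pi$ is exactly an IEL score of temperature $\beta$. The same holds for the undiscounted expected hitting times of an irreducible chain, with maximum $t_{\rm hit}$, if $\beta\ge10\log_2(2n)\log(2nt_{\rm hit})$.

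(ii) For each $\epsilon\in(0,1/2)$ there are $c_\epsilon,n_\epsilon>0$ with the following property. If $n\ge n_\epsilon$ and $T\ge n^\epsilon$, there is an $n$-state two-corridor chain on which every $\beta$-score with $\beta\le c_\epsilon\log n\log T$ has distortion greater than $T^{1/2-\epsilon}$.

A constant-factor change in temperature thus takes the worst-case distortion from polynomial to one. Together with Proposition 2.2, part (ii) also shows that Theorem 2.4 is tight in this range. The next result shows that the exponent $1/2$ cannot be raised.

**Proposition 3.2 (Square-root plateau).** If $\beta\ge\log T$, then every $V^\pi$ has an IEL score of temperature $\beta$ with distortion at most $4^{n^2}(1+\log T)^n\sqrt T$.

One forced irreversible step already requires distortion $e^{-2\beta}T$, since (2) gives $d(g,x)\le e^{2\beta}d(x,g)$. A constant score achieves distortion $T$. For very long horizons, the worst case therefore has three regimes:

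- $T^{1-o(1)}$ when $\beta\ll\log T$;
- $T^{1/2+o(1)}$ when $\log T\le\beta\ll\log n\log T$;
- exactly $1$ when $\beta\ge C\log n\log T$.

### 3.2 Optimal-Policy Analysis

**Theorem 3.3 (Critical temperature for optimal policies).**

(i) If $\beta\ge5+5\sqrt n\log T$, then every $V^*$ is exactly an IEL score of temperature $\beta$.

(ii) For each $\epsilon\in(0,1)$ there are $c_\epsilon,n_\epsilon>0$ with the following property. If $n\ge n_\epsilon$ and $T\ge n^\epsilon$, there is a deterministic $n$-state CMP on which every $\beta$-score with $\beta\le c_\epsilon\sqrt n\log T$ has distortion greater than $T^{1-\epsilon}$ for $V^*$.

Below this threshold, a directional score is barely better than a constant. The example uses irreversible moves. Call a CMP *two-way* if its actions are deterministic moves along the edges of a connected undirected graph.

**Theorem 3.4 (Two-way environments).**

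(i) If $\beta\ge C\log^3n$, then $V^*$ in every two-way CMP has an IEL score of temperature $\beta$ with distortion at most $16\lceil\log n/\log\beta\rceil$.

(ii) For $n\ge3$ and $T\ge\log n$, there is a two-way CMP on which, for all $\beta\geq0$, every $\beta$-score has distortion at least $c\log n/\log(2+\beta)$ for $V^*$.

The penalty can change an individual distance by a factor $e^{2\beta}$, yet it improves on the Euclidean worst case by only $O(\log(2+\beta))$. Temperature plays the role that dimension plays in Matoušek's tradeoff [5].

## 4 Open Questions and Scientific Impact

IEL's numerical surrogate is exact for every fixed policy at a temperature logarithmic in both the number of states and the horizon. No monotone penalty lowers that temperature by more than a constant factor. Passing to optimal control replaces $\log n$ by $\sqrt n$, so fixed-policy representability does not carry over to optimal values.

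Our bounds are asymptotic and concern the score as a value estimate. They do not constrain the distances that graph search later builds from it. The constructions choose $\phi$ and $\omega$ jointly, whereas IEL freezes $\omega$ first, and the cost of that restriction is open. Also open are the critical temperatures when $T=n^{o(1)}$, and a gap of $O(\log\log n)$ between Theorem 3.4(ii) and Bourgain's bound when $\beta<C\log^3n$.

## A Basic Linear Analysis Concepts

We use the following standard facts. The symbol $\circ$ denotes the entrywise product, and scalar functions act on matrices entrywise.

**(A1)** $\Gamma$ is a norm, it equals $1$ on the all-ones matrix, and $\Gamma(M\circ M')\le\Gamma(M)\Gamma(M')$. For $n\times n$ matrices, $\max|M|\le\Gamma(M)\le\sqrt n\max|M|$.

**(A2)** $\Gamma(M)$ is the maximum, over probability vectors $\mu,\nu$, of the trace norm of $\bigl(\sqrt{\mu(x)}M(x,g)\sqrt{\nu(g)}\bigr)$ [15]. Hence, for a $q\times q$ submatrix $M'$ of $M$ and any $q\times q$ matrix $U$,
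$$
\Bigl|\sum_{i,j}U_{ij}M'_{ij}\Bigr|\le q\|U\|_{\rm op}\Gamma(M).
$$

**(A3)** If all $\|a_x\|\le1$, expanding the square gives $\Gamma(\|a_x-a_g\|^2)\le4$. By Schoenberg's theorem, a finite Euclidean metric is also a squared Euclidean distance. A Euclidean metric bounded by $1$ therefore has $\Gamma\le4$. Gaussian kernel matrices are positive semidefinite with unit diagonal, so they have $\Gamma=1$.

**(A4)** Let the vectors $u_x$ have Gram matrix $G$. A column vector $b$ has the form $b_x=\langle u_x,v\rangle$ with $\|v\|\le\kappa$ if and only if $bb^\top\preceq\kappa^2G$.

**(A5)** Suppose $B$ has nonpositive off-diagonal entries and $uB>0$ for some row vector $u>0$. Then $B$ is a nonsingular M-matrix, so $\det B>0$ and $B^{-1}\ge0$.

## B Auxiliary Lemmata

A substochastic matrix $Q$ of spectral radius below one defines a killed chain with Green matrix $G=(I-Q)^{-1}$. Its *hitting matrix* is
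$$
h(x,g)=\mathbb P_x(\text{the chain visits }g)=G(x,g)/G(g,g).
$$
A principal submatrix of a hitting matrix is again one, obtained by observing the chain only on that subset. The first lemma is known [10, 11]. We include a proof along the lines of that work.

**Lemma B.1 (Entrywise powers).** If $h$ is a hitting matrix with positive entries and $m\ge1$ is an integer, then $W=h^{\circ m}$ is a hitting matrix.

*Proof.* For $x\ne g$ we have $h(x,g)=\sum_yQ(x,y)h(y,g)$. By Jensen's inequality, $B=(I-Q)W$ has nonpositive off-diagonal entries. The positive vector $u=\mathbf 1^\top G$ satisfies $uB=\mathbf 1^\top W>0$. Since $\det(I-Q)>0$, (A5) gives
$$
\det W>0,\qquad W^{-1}\mathbf 1=B^{-1}(I-Q)\mathbf 1\ge0.\tag{5}
$$

Fix a state $z$ and put $D=\operatorname{diag}h(\cdot,z)$. Since $Qh(\cdot,z)\le h(\cdot,z)$, the matrix $D^{-1}QD$ is substochastic. Its hitting matrix is $D^{-1}hD$. Delete row and column $z$ from the latter and apply (5). Writing $W'$ for the corresponding submatrix of $W$ and $b=(W(x,z))_{x\ne z}$, we obtain $\det W'>0$ and $W'^{-1}b\ge0$. By block inversion, the off-diagonal part of column $z$ of $W^{-1}$ is
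$$
-\frac{\det W'}{\det W}\,W'^{-1}b\le0.
$$

Thus $W^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. For large $\lambda$ it equals $\lambda(I-Q')$ with $Q'$ substochastic. Since $I-Q'$ is invertible, $Q'$ has spectral radius below one. Its Green matrix is $\lambda W$, and $W$ has unit diagonal, so its hitting matrix is $W$. ∎

**Lemma B.2 (Random landmarks).** Let $W$ be an $n\times n$ hitting matrix whose off-diagonal entries are at most $\theta$. Then some matrix $W^+$ agrees with $W$ off the diagonal and satisfies $\Gamma(W^+)\le\sqrt\theta\log_2(2n)$.

*Proof.* Erase self-loops from the chain, which does not change $W$. Let $W^+(x,g)$ be the probability of visiting $g$ at some time $t\ge1$. Conditioning on the first step shows $W^+(g,g)\le\theta$, so $0\le W^+\le\theta$.

For $S\subseteq\mathcal X$, let $\sigma$ be the first time $t\ge1$ at which the chain is in $S$. The probability of visiting $g$ at or after time $\sigma$ is
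$$
W_S(x,g)=\sum_{s\in S}\mathbb P_x(\sigma<\infty,X_\sigma=s)\,W(s,g).
$$
This matrix has rank at most $|S|$. The difference $W^+-W_S$ lies in $[0,\theta]$, and it is at most the probability of visiting $g$ at a time $1\le t<\sigma$.

Fix probability vectors $\mu,\nu$ and an integer $j\ge0$. Draw $g$ and $j$ landmarks independently from $\nu$, and let $S$ be the set of landmarks. On a fixed trajectory, at most one of these $j+1$ draws is visited strictly before all the others. By exchangeability,
$$
\mathbb E_S\sum_{x,g}\mu(x)\nu(g)\bigl(W^+(x,g)-W_S(x,g)\bigr)^2\le\frac\theta{j+1}.
$$
The singular values $s_1\ge s_2\ge\cdots$ of $(\sqrt{\mu(x)}W^+(x,g)\sqrt{\nu(g)})$ therefore satisfy $\sum_{i>j}s_i^2\le\theta/(j+1)$. By Cauchy–Schwarz, each block $2^l\le i<2^{l+1}$ sums to at most $\sqrt\theta$. There are at most $\log_2(2n)$ blocks, so (A2) completes the proof. ∎

**Lemma B.3 (Chordal normalization).** For any $\phi,\omega$ and any $Z\subseteq\mathcal X$ with $|Z|\ge3$, there is a metric $\varrho\le1$ on $\mathcal X$ with average at least $1/13$ over $Z\times Z$, such that $\Gamma(\varrho)\le4$ and $\Gamma(\varrho\circ\chi)\le2$. The diagonal of $\varrho\circ\chi$ is taken to be zero.

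*Proof.* Let $R$ be the least radius of a closed ball that is centered in $\phi(Z)$ and contains at least half of $\phi(Z)$. Then $R>0$. Let $\phi(o)$ be the center of such a ball, and put
$$
y_x=\frac{\phi(x)-\phi(o)}R,\qquad w_x=(1+\|y_x\|^2)^{-1/2},\qquad\varrho(x,g)=w_xw_g\|y_x-y_g\|.
$$
Expanding the square shows that $\varrho(x,g)$ is the distance between $w_x^2(y_x,1)$ and $w_g^2(y_g,1)$. Cauchy–Schwarz gives $\varrho\le1$, so $\Gamma(\varrho)\le4$ by (A3). Moreover,
$$
\varrho(x,g)\chi(x,g)=w_x\langle w_gy_g,\omega_g\rangle-\langle w_xy_x,w_g\omega_g\rangle,
$$
and each term has $\Gamma\le1$.

At least half of the $x\in Z$ have $\|y_x\|\le1$. For each such $x$, minimality of $R$ implies that at least half of the $g\in Z$ have $s=\|y_x-y_g\|\ge1$. These pairs satisfy
$$
\varrho(x,g)\ge\frac{s}{\sqrt{2(1+(1+s)^2)}}\ge\frac1{\sqrt{10}}.
$$
The average is therefore at least $1/(4\sqrt{10})>1/13$. ∎

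## C Main Results

### C.1 Proof of Proposition 2.2

Let $\mathcal G$ be the compact convex set of positive semidefinite $n\times n$ matrices with diagonal at most one. If $G\in\mathcal G$ is the Gram matrix of $(u_x)$, define
$$
E_G(x,g)=\tfrac18\|u_x-u_g\|^2,\qquad S_G=\sqrt{1+E_G},\qquad B_G=S_G\circ(A-\log S_G).
$$
By (A3), $\Gamma(E_G)\le1/2$. Power series and (A1) give $\Gamma(S_G)\le3/2$ and $\Gamma(\log S_G)\le1$. Hence $\Gamma(B_G)\le\kappa:=\frac32(1+\Gamma(A))$. Put
$$
\Psi(G)=\{G'\in\mathcal G:\ bb^\top\preceq\kappa^2G'\text{ for every column }b\text{ of }B_G\}.
$$
This set is convex, and it is nonempty by (A4). The graph of $\Psi$ is closed because $B_G$ is continuous in $G$. Kakutani's theorem gives a fixed point $G\in\Psi(G)$. For this $G$ and its own vectors $u_x$, (A4) yields $B_G(x,g)=\langle u_x,v_g\rangle$ with $\|v_g\|\le\kappa$.

With orthonormal vectors $e_x$, define
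$$
\phi(x)=8^{-1/2}(u_x,2e_x,0),\qquad z_g=8^{1/2}\bigl(v_g,-\tfrac12B_G(g,g)e_g,0\bigr).
$$
For $x\ne g$ we have $r(x,g)=S_G(x,g)$ and $\langle\phi(x)-\phi(g),z_g\rangle=B_G(x,g)$. Also $\|z_g\|\le\sqrt{10}\,\kappa\le\beta$. Use the last coordinate to complete $z_g/\beta$ to a unit vector $\omega_g$. The resulting score is
$$
S_G\exp(\beta+B_G/S_G)=e^{\beta+A}.
$$
Multiplying $\phi$ by $e^{-\beta}$ finishes the proof. ∎

### C.2 Proof of Proposition 2.3

Take $\varrho$ from Lemma B.3. It does not depend on $\mathcal N$ or $\mathcal F$.

**A threshold for each scale.** Let $\vartheta(s)$ be the largest value of $\chi$ among pairs in $\mathcal F$ with $r\le s$, or $-2$ if there is no such pair. Then
$$
\vartheta(s)=-2+\sum_i\lambda_i\mathbf 1\{s\ge s_i\},\qquad s_i>0,\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le3.
$$
A pair in $\mathcal F$ with values $(r,\chi)$ has $\vartheta(s)\ge\chi$ for all $s\ge r$.

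A pair in $\mathcal N$ with values $(r,\chi)$ has $\vartheta(s)\le\chi-\delta$ for all $s<e^{L/2}r$. Indeed, if a pair in $\mathcal F$ has values $(r',\chi')$ with $r'<e^{L/2}r$, then (2) forces $\beta(\chi-\chi')_+>L/2\ge\beta\delta$. The default value $-2$ is also at most $\chi-\delta$.

**Smoothing.** Let $Y$ be the median of $2m-1$ independent standard exponential variables. Put $\zeta=e^{L/4}Y^{-1/2}$ and $\bar\vartheta(r)=\mathbb E\,\vartheta(\zeta r)$. A single exponential exceeds $e^{L/2}$ with probability at most $e^{-L/2}$, and the same bound holds for being at most $e^{-L/2}$. Therefore
$$
\mathbb P\bigl(\zeta\notin[1,e^{L/2})\bigr)\le2\binom{2m-1}{m}e^{-mL/2}\le(4e^{-L/2})^m\le\frac\delta{12}.
$$
Since $\vartheta$, $\chi$ and $\chi-\delta$ all lie in $[-2,1]$, we obtain $\bar\vartheta(r)\ge\chi-\delta/4$ on $\mathcal F$ and $\bar\vartheta(r)\le\chi-3\delta/4$ on $\mathcal N$. Hence
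$$
F=\frac4\delta\,\varrho\circ\Bigl(\bar\vartheta(r)-\chi+\frac\delta2\Bigr)
$$
satisfies the two required inequalities and has zero diagonal.

**The norm.** Let $k_i=\exp(-e^{L/2}r^2/s_i^2)$, a Gaussian kernel matrix. Entrywise,
$$
\mathbb P(\zeta r\ge s_i)=\sum_{j=m}^{2m-1}\binom{2m-1}{j}(1-k_i)^jk_i^{2m-1-j}.
$$
By (A1) and (A3), this matrix has $\Gamma\le3^{2m-1}$. Thus $\Gamma(\bar\vartheta(r)+\delta/2)\le2+9^m$, and Lemma B.3 gives
$$
\Gamma(F)\le\frac4\delta\bigl(4(2+9^m)+2\bigr)\le\frac{21\cdot9^m}\delta.\qquad∎
$$

### C.3 Proof of Theorem 2.4

Let $P$ be the transition matrix under $\pi$, and first assume that all its entries are positive. The matrix $h(x,g)=\mathbb E_x\gamma^{\tau_g}$ is the hitting matrix of $\gamma P$. Its off-diagonal entries are at most $\gamma$, and $V^\pi=T(1-h)$.

By Lemmas B.1 and B.2, each $h^{\circ m}$ agrees off the diagonal with a matrix $W_m^+$ such that $\Gamma(W_m^+)\le\gamma^{m/2}\log_2(2n)$. The matrix $A=-\sum_{m\ge1}W_m^+/m$ equals $\log(1-h)$ off the diagonal, and
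$$
\Gamma(A)\le\log_2(2n)\log\frac1{1-\sqrt\gamma}\le\log_2(2n)\log(2T).
$$
For general $P$, approximate it by positive stochastic matrices. The values $V^\pi$ converge, and the bounded sequence of matrices $A$ has a convergent subsequence. ∎

### C.4 Proof of Theorem 3.1

**Part (i).** The discounted claim follows from Theorem 2.4 and Proposition 2.2 after rescaling $\phi$.

For the undiscounted claim, let $H(x,g)=\mathbb E_x\tau_g$ and choose $T=nt_{\rm hit}$. The inequality $1-\gamma^t\le t/T$ and the Markov property give
$$
0\le H-V^\pi\le\frac1T\sum_{s\ge1}\mathbb E_x(\tau_g-s)_+\le\frac{t_{\rm hit}}T\sum_{s\ge1}\mathbb P_x(\tau_g>s)\le\frac Hn.
$$
So $0\le\log(H/V^\pi)\le2/n$ off the diagonal. Adding this correction to $A$ increases $\Gamma(A)$ by at most $2/\sqrt n$, and Proposition 2.2 applies again.

**Part (ii).** Take $q=\lfloor n^{\epsilon^2/2}\rfloor\le T^{\epsilon/2}$. For large $n$ we have $q^2+2q\le n$, so the chain fits. Suppose a $\beta$-score has distortion at most $T^{1/2-\epsilon}$.

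Let $Z$ be the set of start states. Let $\mathcal F$ consist of the pairs $((a,b),u_i)$ with $i<a$, and $\mathcal N$ of those with $i\ge a$. Define the analogous sets for the second corridor. By (4), in both cases
$$
\frac{\min_{\mathcal F}d}{\max_{\mathcal N}d}\ge\frac{T^{\epsilon/2}}2\ge e^L,\qquad L=\frac\epsilon4\log T.
$$
Take $m=1$ and $\delta=10^5/\log q$. For large $n$ we have $\delta\le1$, and the second condition in (3) holds because $\log q\le\log T$. The first holds when $c_\epsilon$ is small enough. Proposition 2.3 gives a matrix $F$ for each corridor, with the same metric $\varrho$ and with $\Gamma(F)\le\Lambda:=189/\delta$.

By Hilbert's inequality, the matrix with entries $1/(a-i)$ and zero diagonal has operator norm at most $\pi$. For each fixed $b$, (A2) gives
$$
\sum_{a\ne i}\frac{\varrho((a,b),u_i)}{|a-i|}\le\sum_{a\ne i}\frac{F((a,b),u_i)}{a-i}\le\pi q\Lambda.
$$
Add these inequalities for $b$ and $b'$, and apply the triangle inequality through $u_i$. Since $\sum_{i\ne a}1/|a-i|\ge\log q$ for every $a$,
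$$
\frac1q\sum_a\varrho((a,b),(a,b'))\le\frac{2\pi\Lambda}{\log q}.
$$
The second corridor gives the same bound with the two coordinates exchanged. Passing from $(a,b)$ to $(a',b')$ through $(a,b')$, we find that the average of $\varrho$ over $Z\times Z$ is at most
$$
\frac{4\pi\Lambda}{\log q}=\frac{756\pi}{10^5}<\frac1{13}.
$$
This contradicts Proposition 2.3. ∎

### C.5 Proof of Proposition 3.2

Write $V=V^\pi$ and $M=1+\log T$. If $\sqrt T<2\cdot4^{n^2}$, a constant score suffices. Otherwise, by the pigeonhole principle, choose $\theta=4^j\sqrt T$ with $0\le j\le n^2$ so that $V$ takes no value in $(\theta,4\theta]$. Then $\theta\le T/2$.

Write $x\preceq g$ if $V(x,g)\le\theta$. The triangle inequality for $V$ and the choice of $\theta$ make this relation transitive. Suppose that $x\preceq g$ and $x\preceq g'$ with $g\ne g'$. Then $\mathbb E_x\gamma^{\min(\tau_g,\tau_{g'})}\ge1/2$. After exchanging $g$ and $g'$ if necessary, $\mathbb E_x[\gamma^{\tau_g};\tau_g<\tau_{g'}]\ge1/4$. The strong Markov property gives $V(g,g')\le4V(x,g')\le4\theta$, so $g\preceq g'$.

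Consequently, any two of the sets $D_g=\{x:x\preceq g\}$ are nested or disjoint. Add $\mathcal X$ to this family. The smallest member containing $g$ is $D_g$. Let $D^+$ be the smallest member strictly containing $D$, and let $s(D)=M^{|D|}$. With orthonormal vectors $e_x,e_D$, put
$$
\phi(x)=\frac1{\sqrt2}\Bigl(s(D_x)e_x+\sum_{D\ni x,\ D\ne\mathcal X}\sqrt{s(D^+)^2-s(D)^2}\;e_D\Bigr).
$$
By telescoping, $r(x,g)=s(D)$ for the smallest member $D$ containing both states. Complete $\frac{\log T}{\sqrt2\,\beta}e_g$ to a unit vector $\omega_g$ using a new coordinate. Then
$$
\beta\chi(x,g)=\frac{s(D_g)}{2r(x,g)}\log T.
$$
This equals $\frac12\log T$ if $x\in D_g$, and lies in $[0,1/2]$ otherwise.

The rescaled score $\sqrt Te^{-\beta}d$ therefore lies in $[1,M^n]$ when $V\le\theta$, and in $[\sqrt T/2,M^n\sqrt T]$ when $V>\theta$. In both cases its ratio to $V$ lies between $4^{-n^2}T^{-1/2}$ and $M^n$. ∎

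### C.6 Proof of Theorem 3.3

**Part (i).** Apply (A1) and Proposition 2.2 to the matrix $\log V^*$, with zeros on the diagonal.

**Part (ii).** Let $q$ be the largest power of two with $q\le n/2$, and let $U$ be the Sylvester–Hadamard matrix of order $q$. Take start states $x_1,\dots,x_q$ and goals $g_1,\dots,g_q$. An action leads from $x_a$ to $g_i$ exactly when $U_{ai}=1$. All states other than the start states are absorbing. Then $V^*(x_a,g_i)$ equals $1$ if $U_{ai}=1$, and $T$ otherwise. Call these two sets of pairs $\mathcal N$ and $\mathcal F$.

Suppose a $\beta$-score has distortion at most $T^{1-\epsilon}$. Apply Proposition 2.3 with $Z=\{x_1,\dots,x_q\}$ and
$$
L=\epsilon\log T,\qquad m=\lceil2/\epsilon^2\rceil,\qquad\delta=600\cdot9^m/\sqrt q.
$$
Since $(4e^{-L/2})^m\le4^m/n$, its hypotheses hold for large $n$ and small $c_\epsilon$. By the triangle inequality, $\varrho(x_a,g_i)$ has average at least $1/26$. As $\|U\|_{\rm op}=\sqrt q$, (A2) gives
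$$
\frac1{26}\le-\frac1{q^2}\sum_{a,i}U_{ai}F(x_a,g_i)\le\frac{\Gamma(F)}{\sqrt q}\le\frac{21}{600},
$$
which is false. ∎

### C.7 Proof of Theorem 3.4

Let $\operatorname{dist}$ be the graph distance and put $\ell=\min(\operatorname{dist},T)$. Since $V^*=T(1-\gamma^{\operatorname{dist}})$, we have $\ell/2\le V^*\le\ell$.

**Part (i).** We use the sparse cover theorem [16]. For integers $k,s\ge1$, every connected $n$-vertex graph has a family of clusters of diameter at most $4ks$, such that each ball of radius $s$ lies in some cluster and each vertex lies in at most $2kn^{1/k}$ clusters.

Take $k=\lceil\log n/\log\beta\rceil$. For each $j\geq0$ with $2^j\le\min(n,T)$, take such a cover with $s=2^j$. Assign to each goal $g$ a cluster containing its ball, and let $M_j(x,g)$ indicate that $x$ lies outside this cluster. Representing $x$ by its cluster membership vector and $g$ by a coordinate vector gives $\Gamma(M_j)\le1+\sqrt{2kn^{1/k}}$.

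We have $M_j=0$ when $\operatorname{dist}\le2^j$, and $M_j=1$ when $\operatorname{dist}>4k2^j$. Hence $A=(\log2)\sum_jM_j$ satisfies $\ell/(4k)\le e^A\le2\ell$ off the diagonal, so $e^A$ has distortion at most $16k$. Since $n^{1/k}\le\beta$, we also have $\Gamma(A)=O(\sqrt\beta\log^{3/2}n)$. Proposition 2.2 therefore applies when $\beta\ge C\log^3n$.

**Part (ii).** Take an $n$-vertex regular expander, allowing loops and multiple edges, of absolute constant degree $D$. Choose it so that all nontrivial eigenvalues of its walk matrix $P$ lie in $[-1/2,1/2]$. Put $\lambda=\log n/(2\log(D+1))$, and let $\mathcal F$ consist of the pairs at distance greater than $\lambda$. These are all but an $n^{-1/2}$ fraction of the pairs, and they satisfy $V^*\ge\lambda/2$.

Set
$$
L=\log64,\quad\delta=\frac1{1+\beta},\quad m=\Bigl\lceil\log_2\frac{12}\delta\Bigr\rceil,\quad\Lambda=\frac{21\cdot9^m}\delta,\quad t=\lceil\log_2(100\Lambda)\rceil.
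$$
Then (3) holds and $t=O(\log(2+\beta))$. Let $\mathcal N$ consist of the pairs of distinct states at distance at most $t$.

Suppose a $\beta$-score has distortion $K\le\lambda/(128t)$. Then $\min_{\mathcal F}d\ge64\max_{\mathcal N}d$, so Proposition 2.3 with $Z=\mathcal X$ gives a matrix $F$ with $\max|F|\le\Gamma(F)\le\Lambda$. Also $t\le\lambda$, so $100\Lambda\le2^t\le\sqrt n$. The average of $F$ over all pairs is thus at least
$$
\frac1{13}-\frac{1+\Lambda}{\sqrt n}\ge\frac1{13}-\frac2{100}>\frac1{100}.
$$
Its average over the endpoints of a stationary $t$-step walk is at most zero. By (A2), the two averages differ by at most
$$
\|P^t-\mathbf 1\mathbf 1^\top/n\|_{\rm op}\,\Gamma(F)\le2^{-t}\Lambda\le\frac1{100}.
$$
This is a contradiction. Hence $K>\lambda/(128t)\ge c\log n/\log(2+\beta)$. ∎
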